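# A Short Correctness Proof for Finding the $M$ Most Probable Configurations Using Exact Max-Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Best Max-Marginal First (BMMF) algorithm of Yanover and Weiss ranks the configurations of a discrete model using only max-marginals. Their main theorem assumes exact max-marginals and no two equally probable configurations. It states that BMMF then finds the top $M$ configurations with at most $2M$ calculations of the max-marginals.

We prove this theorem, for the same algorithm and under the same assumptions, by examining a single iteration. The argument needs no second-best solutions of subproblems, no monotonicity of scores, and no hypothesis that earlier outputs were correct. It therefore also applies to max-marginals with error at most $\varepsilon$, provided constraints are enforced exactly: an iteration finds the best remaining configuration whenever that configuration leads the rest by more than $2\varepsilon$.

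## 1 Introduction

The most probable configuration of a graphical model says little about its competitors, so applications often ask for the $M$ most probable configurations (MPCs). The classical approach, due to Murty [7] and Lawler [6], divides the configurations into constrained subproblems and optimizes each one. Nilsson [8] developed this approach for junction trees. Without traceback, it costs $O(MN)$ calculations of the max-marginals (MMs) in a model with $N$ variables.

Yanover and Weiss [11] removed the factor $N$. They proved that BMMF finds the $M$ MPCs with at most $2M$ calculations, provided the MMs are exact and the probabilities of the configurations are distinct. Because it can be combined with any method for calculating MMs, the algorithm has also been used for top-$M$ inference in structured prediction [10].

BMMF is related to the binary partition method of Gabow [4] and of Hamacher and Queyranne [5], and to the later scheme of Fromer and Globerson [3]. The simplest earlier route we know to the theorem goes through that method, which keeps track of the best and second-best member of every subproblem.

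In this paper we show that this bookkeeping is unnecessary. We first review the earlier arguments. We then define one set of *pending* configurations, without reference to probabilities, and check that an iteration outputs the best member of this set and deletes it. In other words, BMMF performs a selection sort. Finally, we record what the same proof says about inexact MMs.

## 2 Finding the MPCs with exact max-marginals

Let $\Omega$ be the set of configurations $x=(x(1),\dots,x(N))$ of $N$ hidden variables, each with finitely many values. Write $p(x)=\Pr(X=x\mid y)$ for the posterior, and fix $1\le M\le|\Omega|$. In this section we make the *strict order assumption* of [11]: distinct configurations have distinct probabilities. The $t$th MPC is denoted $m_t$.

The algorithm works with sets $A_1,A_2,\ldots\subseteq\Omega$, which we call *cells*. Fixing one variable in a cell gives a *slice*, and the MMs of the cell are the maxima over its slices:

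$$A_s(i,j)=\{x\in A_s : x(i)=j\},\qquad \mathsf{SCORE}_s(i,j)=\max_{x\in A_s(i,j)}p(x). \tag{1}$$

One calculation of the MMs produces the whole table $\mathsf{SCORE}_s$. An empty slice has score $-\infty$. (The score $0$ serves equally well in this section if $p(m_M)>0$.)

### 2.1 Earlier arguments

The analysis in [11] begins with the max-marginal lemma [1, 9], which recovers a unique optimum one variable at a time. It treats $m_1$ and $m_2$, and proves by induction that the cells partition $\Omega$. For general $t$, it shows that the selected scores strictly decrease. Two arguments by contradiction then locate $p(m_t)$ at a table entry that has not yet been used.

The binary partition method [4, 5], surveyed by Eppstein [2], offers a shorter route. Adapted to BMMF, it has four parts:

1. Assume inductively that the cells partition $\Omega$ and that the $s$th output is both $m_s$ and the optimum of cell $s$.
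2. Deduce that the next MPC is the best of the cells' second-best members.
3. Show that the largest eligible entry of a table is the probability of that cell's second-best member, and that its slice separates this member from the optimum.
4. Apply the max-marginal lemma, and restore the inductive assumption for both halves of the divided cell.

Closest to our argument is a remark by Fromer and Globerson [3] about their own scheme, which calls a second-best solver. They observe that each stage excludes the earlier solutions from the search and excludes nothing else. We borrow this view of the search and establish it directly for the table entries of BMMF. We also retain two ideas used in [11], the partition and the reading of an optimum from its MMs. Both are proved where they are needed.

### 2.2 A direct proof for Best Max-Marginal First

Figure 1 shows the idea on a model with two variables. The first output is $00$. The slices that disagree with it are $x(1)=1$, $x(2)=1$ and $x(2)=2$. Together they contain exactly the other five configurations, so a slice of highest score must contain the best of those five, namely $11$. We move one such slice, $x(1)=1$, to a new cell and output $11$. The slices that disagree with the output of their own cell now contain exactly the remaining four configurations, and the process repeats.

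| after iteration | $A_1$ | $A_2$ | $A_3$ |
|---|---|---|---|
| 1 | **00**, 01, 02, 10, 11, 12 | | |
| 2 | **00**, 01, 02 | 10, **11**, 12 | |
| 3 | **00**, 01 | 10, **11**, 12 | **02** |

Figure 1: BMMF when $p(00)>p(11)>p(02)>p(10)>p(01)>p(12)$. Outputs are in bold. All other configurations are pending.

**The BMMF algorithm [11]:**

- *Iteration 1.* Set $A_1=\Omega$, calculate $\mathsf{SCORE}_1$, and perform the Output step with $t=1$.
- *Iterations $t=2,\dots,M$.*
  - *Select.* Among the unused triples $(i,j,s)$ with $s<t$ and $j\ne x_s(i)$, choose any one that maximizes $\mathsf{SCORE}_s(i,j)$. Mark it as used.
  - *Move.* Remove the slice $A_s(i,j)$ from $A_s$ and make it the new cell $A_t$. Calculate $\mathsf{SCORE}_t$ and recalculate $\mathsf{SCORE}_s$.
  - *Output.* For every variable $i$, set $x_t(i)=\arg\max_j\mathsf{SCORE}_t(i,j)$.

These are equations (2)–(13) of [11], with $A_s$ standing for the set of configurations that satisfy $\mathsf{CONSTRAINTS}_s$. Cells are stored as constraints. In the Move step, the new cell inherits the constraints of the old one and adds $x(i)=j$, while the old cell adds $x(i)\neq j$.

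*Claim 1 (Yanover and Weiss):* With exact MMs and under the strict order assumption, BMMF outputs $x_t=m_t$ for $t=1,\dots,M$, using $2M-1$ calculations of the MMs.

*Proof:* Configurations start in $A_1$ and are only ever moved, so each lies in exactly one cell. Call a configuration *pending* if it differs from the output $x_s$ of its cell $A_s$. Before the first iteration, all configurations count as pending. Let $P$ be the pending set at the start of iteration $t$, and let $z$ be its most probable member. We first show that

$$z\in A_t\subseteq P. \tag{2}$$

For $t=1$ both sets are $\Omega$. For $t>1$, since differing from $x_s$ means differing in some variable, $P$ is the union of the slices $A_s(i,j)$ with $s<t$ and $j\ne x_s(i)$. Used triples contribute nothing, as their slices were emptied and existing cells never grow. The Select step thus chooses among sets whose union is $P$, and a set of highest score must contain $z$. This proves (2).

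By (2), for each $i$ the slice $A_t(i,z(i))$ contains $z$, while the other slices $A_t(i,j)$ contain only less probable configurations. Hence $x_t=z$.

All members of $A_t$ were pending. The output of their cell is now $z$, so all except $z$ remain pending. No other configuration has changed cell, so the new pending set is $P\setminus\{z\}$.

Thus, starting from $P=\Omega$, each iteration outputs the best member of $P$ and deletes it. The outputs are therefore $m_1,\dots,m_M$. The first iteration calculates one table and every later iteration calculates two. □

## 3 Finding the MPCs with approximate max-marginals

Our analysis of an iteration never assumed that an earlier output was optimal in its cell. It can therefore be applied after the algorithm has made mistakes.

Replace the scores in (1) by arbitrary estimates, subject to one condition: nonempty slices receive finite scores and empty slices receive $-\infty$. We call such scores *admissible*. This condition is easy to enforce. Every constraint involves a single variable, so every cell is a Cartesian product of sets of allowed values, and its empty slices can be read from its constraints. We now allow ties in $p$, and ties between scores may be broken arbitrarily.

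*Claim 2:* Run BMMF with admissible scores for $M\le|\Omega|$ iterations.

(a) The outputs $x_1,\dots,x_M$ are distinct.

(b) Suppose that every finite score consulted in iteration $t$ is within $\varepsilon\ge0$ of its exact value. If $z$ has not yet been output, and $p(z)>p(x)+2\varepsilon$ for every other $x$ not yet output, then $x_t=z$.

*Proof:* Define $P$ as before, and suppose it is nonempty. For $t>1$ the competing slices still have union $P$, so admissibility gives $\emptyset\ne A_t\subseteq P$. This also holds for $t=1$. By admissibility again, each $x_t(i)$ is an allowed value of variable $i$ in $A_t$. Since $A_t$ is a product, $x_t\in A_t$. As in Claim 1, the new pending set is $P\setminus\{x_t\}$. Hence $P$ is always the set of configurations not yet output. It is nonempty at the start of each of the $M$ iterations, and (a) follows.

For (b), consider the consulted slices, all of which lie in $P$. One that contains $z$ scores at least $p(z)-\varepsilon$, and one that does not scores less than $p(z)-\varepsilon$. So $z\in A_t$, and the Output step chooses $x_t(i)=z(i)$ for every $i$. □

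For example, take one variable whose three values have probabilities $0.41$, $0.40$ and $0.19$, and let $\varepsilon=0.01$. The first iteration may wrongly output the second value, which makes the inductive assumption of Section 2.1 false. Claim 2 still applies and shows that the next iteration recovers the missed optimum.

Taking $\varepsilon=0$ also weakens the hypothesis of Claim 1. It is enough that none of the top $M$ configurations is tied with another configuration.

## 4 Discussion

With exact MMs and distinct probabilities, the correctness of BMMF rests on one observation: the slices that it searches cover exactly the pending configurations. Taking this union before comparing any probabilities removes the second-best solutions and the optimality invariant of the binary partition argument. It also removes the comparison of scores across iterations in the original proof. The algorithm and the theorem are due to Yanover and Weiss. Our contribution is the shorter argument and its consequence in Claim 2.

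Claim 2(b) is conditional on the accuracy of the MMs, and we have proved no error bound for loopy belief propagation. Yanover and Weiss proposed the search for such bounds. For any class of models in which one is available, Claim 2(b) turns it into a guarantee for each iteration whose best remaining configuration has a large enough lead.
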